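\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Ordentlich--Shayevitz--Weinstein Bound for Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y$ be the output of a binary symmetric channel with crossover probability $0<\alpha\le\frac12$, fed with a uniform binary vector $X$. Using Fourier analysis and hypercontractivity, Ordentlich, Shayevitz and Weinstein bounded $I(f(X);Y)$ for balanced Boolean functions $f$ and $\alpha\ge\frac12(1-\frac1{\sqrt3})$. We give a short proof that uses neither tool. It shows, by the chain rule and the inequalities of Jensen and Bessel, that $I(f(X);Y)\le\frac{1-h(\alpha)}{4\alpha(1-\alpha)}$ for every Boolean $f$. This implies their bound on its whole range, with a smaller constant and without the assumption of balance. It is weaker than the recently proved Courtade--Kumar inequality, which we do not use.
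\end{abstract}

\section{Introduction}

Draw $X$ uniformly from $\{0,1\}^n$, and form $Y$ by flipping each of its coordinates independently with probability $\alpha\le\frac12$. Write $\rho\triangleq1-2\alpha$, let $h$ denote the binary entropy function, and take logarithms to base $2$. Courtade and Kumar~\cite{ck} conjectured that every $f:\{0,1\}^n\to\{0,1\}$ satisfies
\begin{equation}\label{eq:ck}
I(f(X);Y)\le 1-h(\alpha),
\end{equation}
which is the value attained by a single coordinate.

An early general estimate was $I(f(X);Y)\le\rho^2$~\cite{erkip}. As $\alpha\to\frac12$, it exceeds the right side of~\eqref{eq:ck} by a factor tending to $2/\log e$. Ordentlich, Shayevitz and Weinstein~\cite[Theorem~1]{osw} removed this factor for balanced functions. They showed that for balanced $f$ and $\frac12(1-\frac1{\sqrt3})\le\alpha\le\frac12$,
\begin{equation}\label{eq:osw}
I(f(X);Y)\le\frac{\log e}{2}\,\rho^2+9\Bigl(1-\frac{\log e}{2}\Bigr)\rho^4 .
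\end{equation}
Their proof controls the second moment of the posterior bias of $f(X)$ by Fourier expansion, and its fourth moment by the Hypercontractivity Theorem.

Later, Samorodnitsky~\cite{sam} proved~\eqref{eq:ck} for $\rho$ below an absolute constant (see also~\cite{jw}), and Yu~\cite{yu} proved it for balanced $f$ and $\rho\le0.83$. Several proofs of the full conjecture appeared in 2026, among them~\cite{chen,kt,mb,openai,ks}. The result of Yu and the full conjecture each imply~\eqref{eq:osw}, but by much longer arguments. For instance, the induction of Kramer and Saglam~\cite{ks} rests on a three-bit inequality that takes several pages of series estimates to establish.

The purpose of this note is to reach~\eqref{eq:osw} by a short argument from first principles. We prove the following.

\begin{theorem}\label{thm:main}
For every $f:\{0,1\}^n\to\{0,1\}$ and every $0<\alpha\le\frac12$,
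\[
I(f(X);Y)\le\frac{1-h(\alpha)}{1-\rho^2}=\frac{1-h(\alpha)}{4\alpha(1-\alpha)} .
\]
\end{theorem}

\begin{corollary}\label{cor:osw}
For every $f:\{0,1\}^n\to\{0,1\}$, balanced or not, and every $\frac12(1-\frac1{\sqrt3})\le\alpha\le\frac12$,
\[
I(f(X);Y)\le\frac{\log e}{2}\,\rho^2+\frac32\,\rho^4 .
\]
In particular, \eqref{eq:osw} holds.
\end{corollary}

Where~\cite{osw} predicts $f(X)$ from $Y$, we predict the coordinates of $Y$ from $f(X)$, one at a time. The chain rule bounds the mutual information by $1-h(\alpha)$ times a sum of squared predictions. To bound this sum we condition on $Y$. The coordinates of $X$ are then still independent, and a single bit can explain at most one coordinate's worth of their total variance. No fourth moment has to be estimated.

Both steps have precedents. The first is the scalar bound behind the ``Minimum MS.~E.~Gerber's Lemma'' of Ordentlich and Shayevitz~\cite{os}, applied here given the noisy past. The resulting sum is, up to an affine change, the sequential quadratic prediction cost studied by Weinberger and Shayevitz~\cite{ws}. The Bessel argument in the second step is of a kind familiar from estimation with quantized samples~\cite{act,bho}, and is a discrete relative of the reverse local Poincar\'e inequality~\cite{bgl}. Our contribution is to join the two steps through Lemma~\ref{lem:main}, which we have not found in the literature.

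\section{Preliminaries}

We relabel the bits as $\pm1$. Then $Y_i=X_iZ_i$, where $Z_1,\dots,Z_n$ are i.i.d.\ signs of mean $\rho$, independent of $X$. Whatever the value of $Z$, the vector $Y$ is uniform, so $Y$ is also independent of $Z$. We write $Y^{i-1}=(Y_1,\dots,Y_{i-1})$.

A random sign with mean $t$ has entropy $1-\phi(t)$, where
\begin{equation}\label{eq:series}
\phi(t)\triangleq1-h\Bigl(\frac{1-t}{2}\Bigr)=\sum_{k\ge1}\frac{\log e}{2k(2k-1)}\,t^{2k},\qquad |t|\le1 .
\end{equation}
This is the standard Taylor series of the binary entropy, also used in~\cite{osw}. Its coefficients are positive and sum to $\phi(1)=1$. Note that $\phi(\rho)=1-h(\alpha)$.

We need one more fact, which is the only place where it matters that $f$ is Boolean.

\begin{proposition}\label{prop:bessel}
Let $W_1,\dots,W_n$ be uncorrelated random variables with mean $0$ and variance $\sigma^2>0$, and let $B$ be a random variable taking at most two values. Then
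\[
\sum_{i=1}^n\E\bigl[\E(W_i\mid B)^2\bigr]\le\sigma^2 .
\]
\end{proposition}

\begin{proof}
If $B$ is almost surely constant, the sum is $0$. Otherwise the functions of $B$ have an orthonormal basis $\{1,V\}$, and $\E(W_i\mid B)=\E(W_iV)\,V$ because $\E W_i=0$. The sum therefore equals $\sum_i(\E W_iV)^2$. By Bessel's inequality for the orthonormal family $\{W_i/\sigma\}$, this is at most $\sigma^2\,\E V^2=\sigma^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Put $B\triangleq f(X)$ and $M_i\triangleq\E(X_i\mid B,Y^{i-1})$, so that $|M_i|\le1$. Since $Z_i$ is independent of $(X,Y^{i-1})$,
\begin{equation}\label{eq:pred}
\E(Y_i\mid B,Y^{i-1})=\rho M_i .
\end{equation}
The series~\eqref{eq:series} shows that $\phi(\rho m)\le m^2\phi(\rho)$ for $|m|\le1$. As $H(Y)=n$, the chain rule gives
\begin{equation}\label{eq:chain}
I(B;Y)=\sum_{i=1}^n\bigl(1-H(Y_i\mid B,Y^{i-1})\bigr)=\sum_{i=1}^n\E\,\phi(\rho M_i)\le\phi(\rho)\sum_{i=1}^n\E M_i^2 .
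\end{equation}
Theorem~\ref{thm:main} follows from~\eqref{eq:chain} and the next lemma.

\begin{lemma}\label{lem:main}
For every Boolean $f$ and $0\le\rho<1$, we have $\sum_{i=1}^n\E M_i^2\le\frac1{1-\rho^2}$.
\end{lemma}

\begin{proof}
Let $W_i\triangleq X_i-\rho Y_i$. By~\eqref{eq:pred}, $\E(W_i\mid B,Y^{i-1})=(1-\rho^2)M_i$. Hence
\[
(1-\rho^2)^2\sum_{i=1}^n\E M_i^2
=\sum_{i=1}^n\E\bigl[\E(W_i\mid B,Y^{i-1})^2\bigr]
\le\sum_{i=1}^n\E\bigl[\E(W_i\mid B,Y)^2\bigr]
\le1-\rho^2 .
\]
The first inequality is Jensen's: further conditioning can only increase the second moment of a conditional mean. For the second, note that given $Y=y$, the variables $W_i=y_i(Z_i-\rho)$ are independent, with mean $0$ and variance $1-\rho^2$. Apply Proposition~\ref{prop:bessel} under this conditional law, and average over $y$.
\end{proof}

It remains to compare the result with~\eqref{eq:osw}.

\begin{proof}[Proof of Corollary~\ref{cor:osw}]
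The assumption on $\alpha$ says that $\rho^2\le\frac13$. Let $c\triangleq\frac{\log e}{2}$. In~\eqref{eq:series} the first coefficient is $c$ and the others sum to $1-c$, so $\phi(\rho)\le c\rho^2+(1-c)\rho^4$. By Theorem~\ref{thm:main},
\[
I(f(X);Y)\le\frac{c\rho^2+(1-c)\rho^4}{1-\rho^2}=c\rho^2+\frac{\rho^4}{1-\rho^2}\le c\rho^2+\frac32\rho^4 .
\]
Finally, $e^2<8$ gives $c<\frac34$. Thus $9(1-c)>\frac94>\frac32$, and~\eqref{eq:osw} follows.
\end{proof}

\section{Discussion}

The hypotheses of~\eqref{eq:osw} play little part in this proof. Balance is never needed, because Proposition~\ref{prop:bessel} holds for any distribution of the bit. The condition $\rho^2\le\frac13$, which in~\cite{osw} is the threshold for $(2,4)$-hypercontractivity, serves only to replace $1/(1-\rho^2)$ by $\frac32$ at the end.

The argument does not prove~\eqref{eq:ck}. To obtain that inequality from~\eqref{eq:chain} one would need $\sum_i\E M_i^2\le1$, which is false in general. For the majority of three bits at $\alpha=0$, the sum is $\frac14+\frac13+\frac12=\frac{13}{12}$, and by continuity it still exceeds $1$ for small $\alpha>0$. This is an instance of the finding of~\cite{ws} that majority outperforms a single coordinate under quadratic loss when the noise is weak. In the high-noise limit, on the other hand, the bound of Lemma~\ref{lem:main} tends to $1$, the value of the sum for a single coordinate. This is why a second-moment argument suffices for~\eqref{eq:osw}.

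\begin{thebibliography}{99}

\bibitem{act} J.~Acharya, C.~L. Canonne and H.~Tyagi, ``Inference under information constraints I: Lower bounds from chi-square contraction,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

\bibitem{bgl} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{bho} L.~P. Barnes, Y.~Han and A.~\"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' arXiv:1902.02890, 2019.

\bibitem{chen} Z.~Chen, A.~Gohari, A.~Javanmard, H.~Lin, V.~Mirrokni, C.~Nair and D.~P. Woodruff, ``A proof of the most informative Boolean function conjecture,'' arXiv:2609.24931, 2026.

\bibitem{ck} T.~A. Courtade and G.~R. Kumar, ``Which Boolean functions maximize mutual information on noisy inputs?'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, pp.~4515--4525, 2014.

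\bibitem{erkip} E.~Erkip, ``The efficiency of information in investment,'' Ph.D. dissertation, Stanford University, 1996.

\bibitem{jw} A.~Javanmard and D.~P. Woodruff, ``Progress on the Courtade--Kumar conjecture: Optimal high-noise entropy bounds and generalized coordinate-wise mutual information,'' arXiv:2601.09679, 2026.

\bibitem{ks} D.~Kramer and M.~Saglam, ``On the most informative Boolean function under noise,'' arXiv:2611.05430, 2026.

\bibitem{kt} V.~K. Ky and T.~Tran, ``Dictators are most informative,'' arXiv:2609.24184, 2026.

\bibitem{mb} H.~Mahdavifar and A.~Beirami, ``The most informative bit and beyond: A proof of the Courtade--Kumar conjecture and multibit extensions,'' arXiv:2609.26444, 2026.

\bibitem{openai} OpenAI, ``Sharp binary-information contraction on the discrete cube'' and ``Hellinger contraction with arbitrary Boolean output bias,'' preprints, github.com/openai/math, 2026.

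\bibitem{os} O.~Ordentlich and O.~Shayevitz, ``Minimum MS.~E.~Gerber's Lemma,'' arXiv:1506.00253, 2015.

\bibitem{osw} O.~Ordentlich, O.~Shayevitz and O.~Weinstein, ``An improved upper bound for the most informative Boolean function conjecture,'' in \emph{Proc. IEEE ISIT}, 2016, pp.~500--504; arXiv:1505.05794.

\bibitem{sam} A.~Samorodnitsky, ``On the entropy of a noisy function,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, pp.~5446--5464, 2016.

\bibitem{ws} N.~Weinberger and O.~Shayevitz, ``On the optimal Boolean function for prediction under quadratic loss,'' arXiv:1607.02381, 2016.

\bibitem{yu} L.~Yu, ``On the $\Phi$-stability and related conjectures,'' \emph{Probab. Theory Related Fields}, vol.~186, 2023.

\end{thebibliography}

\end{document}
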